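# The Nucleolus of Path Cooperative Games Is P-complete at Minimum Cut Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an edge path cooperative game, a coalition of edges wins when it connects the source of a network to the sink. Fang, Li, Shan and Sun showed that the least-core and the nucleolus can be found in polynomial time. We ask how far this extends to parallel computation when the size $f^*$ of a minimum cut is bounded. We prove that deciding whether two edges get equal payoffs in the nucleolus is P-complete on unweighted directed networks with $f^*=4$ and pathwidth at most 4. For $f^*\le3$ we compute the nucleolus exactly in polylogarithmic parallel time with quasi-polynomially many processors. So four is the exact threshold for directed networks, unless all of P is solvable in polylogarithmic space. On acyclic networks and on undirected networks, with parallel edges allowed, we prove P-completeness for $f^*=12$.

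## 1 Introduction

The least-core of a cooperative game consists of the divisions of profit that treat the worst-off coalition as well as possible. The nucleolus selects one of them by attending to the second worst-off coalition, then to the third, and so on. This definition is sequential. We study whether the computation must be sequential too.

We do so for *path cooperative games* (PC-games). The players are the edges (EPC-games) or the vertices (VPC-games) of a network, and a coalition wins if it contains a route from source to sink. Aziz and Sørensen [1] computed the nucleolus of EPC-games on undirected series-parallel networks. Fang, Li, Shan and Sun [6] treated all networks. They showed that the least-core and the nucleolus are the core and the nucleolus of the associated flow game, divided by the max-flow value $f^*$.

Polynomial algorithms for the nucleolus of unit flow games are due to Potters *et al.* [13], Deng *et al.* [4], and Kern and Paulusma [10]. Later work covers edge costs [2] and flow games with public arcs and an empty core [11]. The lower bounds in [4, 10] need general capacities. We know of no earlier lower bound for the parallel complexity of the nucleolus of PC-games or unit flow games.

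Narrow unweighted networks are an unlikely place to find one. When $f^*$ is bounded, a maximum flow and a description of the least-core can be found in NC. When the treewidth is bounded, the winning coalitions of each size can be counted in logarithmic space [5], so the Shapley value is in NC as well. A gate-by-gate simulation of circuits cannot give hardness either, because Boolean circuits of bounded width can be evaluated in NC.

Our contribution is the following threshold for the exact nucleolus of EPC-games on directed networks.

| Minimum cut | Complexity |
|---|---|
| $f^*\le 2$ | in NC |
| $f^*=3$ | polylogarithmic parallel time, $2^{O(\log^7 n)}$ processors |
| $f^*=4$ | P-complete, even with pathwidth $\le4$ and degree $\le5$ |

The lower bound stores the whole state of a computation in the low-order digits of two payoffs. High precision is essential: for fixed $f^*$, approximation within $1/\mathrm{poly}(n)$ is in NC. The upper bound shows that, when $f^*=3$, only two numbers travel along the network in each direction, and they cannot cross each other.

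Section 2 fixes notation. Section 3 describes the nucleolus by local equations. Section 4 proves the lower bound, and Section 5 the upper bound.

## 2 Preliminaries

**PC-games.** Let $D=(V,E;s,t)$ be a directed or undirected unit network of size $n$, with an $(s,t)$-path and no edge from $s$ to $t$. Its EPC-game has player set $E$. A coalition $S$ has value $\gamma(S)=1$ if it contains an $(s,t)$-path, and $\gamma(S)=0$ otherwise. The VPC-game is defined in the same way on $V\setminus\{s,t\}$. In the *flow game*, the value of $S\subseteq E$ is the maximum number of edge-disjoint $(s,t)$-paths in $S$. For $S=E$ this number is $f^*$.

**Least-core and nucleolus.** An imputation of the EPC-game is a vector $x\ge0$ with $x(E)=1$. The excess of $S$ is $x(S)-\gamma(S)$. The least-core consists of the imputations that maximize the smallest excess. The nucleolus $\eta$ is the unique imputation that lexicographically maximizes the nondecreasing list of all excesses [15]. If $f^*=1$, it is uniform on the edges that lie on every $(s,t)$-path [6, Lemma 1], and so can be found in NC. From now on $f^*\ge2$.

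**Parallel complexity.** NC means polylogarithmic time on polynomially many processors. P-completeness is under logspace reductions. Finding paths in digraphs, finding longest paths in acyclic digraphs, and solving linear equations are all in NC. Polylogarithmic parallel time implies polylogarithmic space. See [7].

## 3 Path Cooperative Game and Its Potential

Fix $f^*$ edge-disjoint paths oriented from $s$ to $t$, and call their edges *flow edges*. On their vertices take the smallest preorder such that $u\le v$ whenever

- $(u,v)$ is a flow edge, or
- $D$ has a path from $v$ to $u$ without flow edges.

Identifying equivalent vertices gives a poset $H(D)$, covered by $f^*$ chains, with least element $s$ and greatest element $t$. These two are distinct because there is no augmenting path.

A *potential* is an order-preserving map $\varphi$ on $H(D)$ with $\varphi(s)=0$ and $\varphi(t)=1$. Let $x_\varphi$ pay $(\varphi(v)-\varphi(u))/f^*$ to each flow edge $(u,v)$, and nothing to other edges. Call $\varphi$ *balanced* if
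$$\varphi(v)=\mathcal T\varphi(v):=\tfrac12\Big(\max_{u<v}\varphi(u)+\min_{w>v}\varphi(w)\Big)\qquad(v\ne s,t).\tag{1}$$

Potentials are the standard tool for flow games [4, 10, 13]. The next theorem is a local form of that description, and we include a direct proof.

**Theorem 1.** *The least-core consists of the vectors $x_\varphi$, and $\eta=x_\varphi$ for a balanced potential $\varphi$.*

*Proof.* Along an $(s,t)$-path, a potential can increase only on flow edges traversed forwards. So $x_\varphi$ pays every path at least $1/f^*$, which is best possible. Conversely, an imputation with this property pays exactly $1/f^*$ to each chosen path and nothing to other edges. It equals $x_\varphi$ for $\varphi=f^*\cdot\mathrm{dist}_x(s,\cdot)$.

Let $\eta=x_\varphi$ and fix $v\neq s,t$. Put $\ell=\varphi(v)-\max_{u<v}\varphi(u)$ and $\rho=\min_{w>v}\varphi(w)-\varphi(v)$. Suppose that $\ell<\rho$; the opposite case is symmetric. Raising $\varphi(v)$ by $\theta\in[0,\rho]$ keeps it a potential. Hence every coalition whose payoff decreases with $\theta$ starts with excess at least $(1+\rho)/f^*-1$.

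Choose $u$ covered by $v$ with $\varphi(u)=\varphi(v)-\ell$. If a flow edge leads from the class $u$ to the class $v$, let $S$ consist of this edge and a chosen path that avoids it. Otherwise some path $Q$ without flow edges leads from $v$ to $u$. Then let $S$ consist of $Q$, a chosen path up to the start of $Q$, and a chosen path from the end of $Q$ onwards. An edge common to the last two parts lies inside one class and is unpaid.

In both cases $S$ wins and is paid $(1+\ell+\theta)/f^*$. So the smallest of the excesses that vary with $\theta$ increases for small $\theta$. This contradicts the definition of $\eta$. ∎

Equation (1) is a directed relative of the discrete infinity Laplace equation [12]. The next proof uses a perturbation familiar from that subject.

**Lemma 1.** *Let $\varphi$ be balanced, and let a longest chain of $H(D)$ have $h$ steps.*

1. *If $u<v$, then $\varphi(v)-\varphi(u)\ge1/h$.*
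2. *If $\psi(s)=0$, $\psi(t)=1$, and $|\psi-\mathcal T\psi|\le\varepsilon$ elsewhere, with $0<\varepsilon\le1/(2n^2)$, then $|\psi-\varphi|\le n^2\varepsilon$.*

*In particular, the balanced potential is unique.*

*Proof.* By (1), a pair $u<v$ of smallest difference extends to a chain from $s$ to $t$ with all differences equal. This gives part 1.

For part 2 let $q(z)=z+2n^2\varepsilon z(1-z)$, which is increasing on $[0,1]$. Part 1 gives $\mathcal T(q\circ\varphi)\le q\circ\varphi-2\varepsilon$. If $\psi-q\circ\varphi$ had a positive maximum $\mu$ at $v$, then $\psi(v)\le \mathcal T\psi(v)+\varepsilon\le q(\varphi(v))+\mu-\varepsilon$, a contradiction. So $\psi\le\varphi+n^2\varepsilon$. The other bound is symmetric. ∎

**Proposition 1.** *For fixed $f^*$, the poset $H(D)$ can be computed in NC. So can $\varphi$ and $\eta$, up to any error $1/\mathrm{poly}(n)$.*

*Proof.* The poset needs $f^*$ augmentations and a transitive closure. Partition it into $f^*$ chains. We seek $\psi$, with values on a grid of mesh $\varepsilon$, that satisfies the hypothesis of Lemma 1(2). Rounding $\varphi$ gives one.

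List the elements in a linear extension, guessing nondecreasing values. The maximum in (1) is attained by the last listed predecessor, and the minimum by the first listed successor. So it suffices to remember the last value and, for each chain:

- how many of its elements are listed;
- the value of the last listed predecessor of its next element;
- the value that (1) demands of the first successor of its last listed element, until this has been checked to within $2\varepsilon$.

There are $(n/\varepsilon)^{O(f^*)}$ states, so an accepting run can be found in NC. ∎

## 4 Nucleolus of PC-games with Minimum Cut Four

In two-machine list scheduling, jobs of lengths $c_1,\dots,c_m$ arrive in order, and each goes to a machine of least load. The difference between the loads obeys $d_0=0$ and $d_i=|d_{i-1}-c_i|$. Helmbold and Mayr [9] proved this process P-complete. We include a proof of the form that we need.

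**Lemma 2.** *For nonnegative integers $c_i$ in binary, deciding whether $d_m=0$ is P-hard.*

*Proof.* Take a NAND circuit whose gates, in topological order, have values $\sigma_1,\dots,\sigma_q\in\{\pm1\}$. Then $\sigma_k$ is the sign of $h_k=\theta_k-\sum_{j<k}A_{kj}\sigma_j\in\{-1,1,3\}$. An input has $\theta_k=\pm1$ and $A_{kj}=0$. A NAND gate has $\theta_k=1$, and $A_{kj}$ counts its wires from gate $j$. Put
$$U_k=256^{q-k},\quad R_k=16\sum_{l>k}U_l\Big(\theta_l-\sum_{j\le k}A_{lj}\sigma_j\Big),\quad F_k=16\sum_{l>k}A_{lk}U_l .$$
Then $|R_k|,F_k<U_k/4$, and $R_{k-1}=16U_kh_k+R_k+\sigma_kF_k$.

The first job is $U_0+R_0$. For $k=1,\dots,q-1$, append the jobs $U_{k-1}-U_k$, $32U_k+F_k$ and $16U_k$. They change the difference $U_{k-1}+R_{k-1}$ successively into
$$16U_k|h_k|+\sigma_k(U_k+R_k)+F_k,\qquad 16U_k\pm(U_k+R_k),\qquad U_k+R_k .$$
The difference is now $256+16h_q$. A last job of length 240 makes it zero exactly when $\sigma_q=-1$. ∎

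**The network.** We may assume $m\ge2$. Let $K$ be least with $\sum c_i<2^K$. Put
$$L=K+4m,\quad g_i=L(L+1)+5(i-1),\quad P_1=4g_1,\quad P_{i+1}=P_i+6g_i+21,$$
and $N=P_{m+1}+2g_{m+1}$.

We first build a digraph $G$ whose vertices have integer *positions* $p$. It contains a path $s=r[0],r[1],\dots,r[N]=t$, the *ruler*, with $p(r[j])=j$. Job $i$ contributes the vertices below. We write $P=P_i$ and $g=g_i$, and omit the superscript $i$.

| Vertex | Position |
|---|---|
| $w_j$, $1\le j\le L$ | $P-2g-L(L+1)+j(j+1)$ |
| $b_j$, $0\le j\le7$ | $P-g+j(g+3)$ |
| $a_j$, $1\le j\le3$ | $P+j(g+3)$ |
| $a_j$, $4\le j\le6$ | $P+3(g+3)+(j-3)(g+4)$ |

Both $a_6$ and $b_7$ have position $P_{i+1}$. Let $w_0$ denote the ruler vertex $r[P-2g-L(L+1)]$. Let $\bar a,\bar b$ denote $a_6,b_7$ of the previous job, with $\bar a=\bar b=r[P_1]$ for job 1.

Add three paths from $s$ to $t$. The first runs through $a_1,\dots,a_6$ of all jobs in order. The second runs through $w_1,\dots,w_L,b_0,\dots,b_7$ of the odd jobs, and the third does the same for the even jobs.

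Write $16^{m-i+1}c_i=\sum_{j=1}^L\tau_j2^{j-1}$ with bits $\tau_j$. Add the following *cross arcs*, unless they are already present:
$$w_0\to w_1,\qquad w_j\to r[p(w_j)+2j+\tau_j]\quad(1\le j\le L),$$
$$b_0\to\bar a,\qquad b_0\to\bar b,\qquad \bar a\to a_1,\qquad \bar b\to a_1,$$
$$a_3\to r[p(a_3)+g+3],\qquad a_6\to r[p(a_6)+g+4],\qquad b_7\to r[p(b_7)+g+3].$$
Positions increase along all arcs, so $G$ is acyclic. Note also that
$$p(w_0^{i+1})>P_i+3g_i.\tag{2}$$

The network $D$ consists of the four paths and the *reversed* cross arcs. Its source has outdegree 4, so $f^*=4$. The poset $H(D)$ is the reachability order of $G$.

**Lemma 3.** *The balanced potential satisfies $|\varphi(a_6^m)-\varphi(b_7^m)|=2^{-K}16^{-m}d_m/N$.*

*Proof.* Let $\xi=0$ on the ruler. Job by job, with $M=\max(\xi(\bar a),\xi(\bar b))$, define
$$\xi(w_j)=\frac{\xi(w_{j-1})+\tau_j}2,\qquad \xi(b_0)=\frac{\xi(w_L)+\min(\xi(\bar a),\xi(\bar b))}2,\qquad \xi(b_j)=\Big(1-\frac j8\Big)\xi(b_0),$$
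$$(\xi(a_1),\dots,\xi(a_6))=\tfrac{M}{16}\,(12,8,4,3,2,1).$$
All these values lie in $[0,1)$. So $p+\xi$ increases along arcs, and the extrema in (1) are attained by the neighbours in $G$ that are nearest in position. They are as follows.

| Vertex | Nearest before | Nearest after | Distances in position |
|---|---|---|---|
| $r[j]$ | $r[j-1]$ | $r[j+1]$ | $1$ |
| $w_j$ | $w_{j-1}$ | ruler | $2j$ and $2j+\tau_j$ |
| $b_0$ | $w_L$ | $\bar a,\bar b$ | $g$ |
| $b_j$, $j\ge1$ | $b_{j-1}$ | $b_{j+1}$; ruler if $j=7$ | $g+3$ |
| $a_j$, $j\le3$ | $a_{j-1}$; $\bar a,\bar b$ if $j=1$ | $a_{j+1}$; ruler if $j=3$ | $g+3$ |
| $a_j$, $j\ge4$ | $a_{j-1}$ | $a_{j+1}$; ruler if $j=6$ | $g+4$ |

The next job does not disturb this table, since its $b_0$ and $a_1$ are at distances $g+5$ and $g+8$ from $a_6$ and $b_7$. Nor does the arc from $b_7^i$ to $w_1^{i+2}$, by (2). Comparing each row with the definition of $\xi$ shows that $(p+\xi)/N$ is balanced. By uniqueness it equals $\varphi$.

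In job $i$ we have $\xi(w_L)=2^{-K}16^{-(i-1)}c_i$, and
$$16\,\xi(a_6)=\max(\xi(\bar a),\xi(\bar b)),\qquad 16\,\xi(b_7)=\min(\xi(\bar a),\xi(\bar b))+\xi(w_L).$$
By induction, $\xi(a_6^i)$ and $\xi(b_7^i)$ are the two loads after $i$ jobs, multiplied by $2^{-K}16^{-i}$. ∎

**Theorem 2.** *Deciding whether two given edges have equal payoffs in the nucleolus of an EPC-game is P-complete, even on directed networks with $f^*=4$ whose underlying graph is simple and has degree at most 5 and pathwidth at most 4.*

*Proof.* The problem is in P by [6]. The network $D$ has polynomial size and can be built in logarithmic space. By Theorem 1 and Lemma 3, the edges $(a_6^m,t)$ and $(b_7^m,t)$ have equal payoffs exactly when $d_m=0$. Simplicity and the degree bound can be read from the construction.

For the pathwidth, move four tokens forwards along the four paths, one step at a time. Each step gives a bag that contains the occupied vertices and the vertex being entered. It suffices that the ends of every cross arc are at some time occupied together. For job $i$, proceed as follows.

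1. Occupy $w_0$ and $w_1$. For $j=1,\dots,L$, occupy $w_j$ and the head of its cross arc. If $i>1$, a token meanwhile waits at $a_3^{i-1}$, whose cross arc ends at $r[p(w_L)+1]$.
2. Occupy $b_0$, $\bar a$ and $\bar b$. If $i>1$, advance the ruler token to $r[P_i+g_i]$, passing the ruler neighbours of $\bar a$ and $\bar b$.
3. Move the token on the first added path to $a_1$, and on to $a_3$.

By (2), the ruler token never has to move back. After job $m$, treat the remaining arcs from $a_3^m$, $b_7^m$ and $a_6^m$ in this order. ∎

The same hardness holds for unit flow games, whose nucleolus is $f^*\eta$ [6, Theorem 3]. It also holds for VPC-games with minimum vertex-cut 4 and bounded pathwidth. Indeed, the EPC-game of $D$ is the VPC-game of its line digraph with a source and a sink attached.

**Acyclic and undirected networks.** The reversed arcs can be avoided at the price of more paths.

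**Theorem 3.** *With parallel edges allowed, the problem is P-complete on acyclic networks, and on undirected networks, with $f^*=12$ and pathwidth at most 12.*

*Proof.* Add to $G$ the arcs $r[p(w_{j-1})]\to w_j$ for $j\ge2$. The potential of Lemma 3 stays balanced. We cover all arcs by twelve $(s,t)$-paths. Four are the original paths, and the others follow the ruler except for detours.

Two paths take the detours from the ruler to $w_j$ and back, one for odd $j$ and one for even $j$. The remaining cross arcs of job $i$ lie on three detours. Each starts with $w_0,\dots,w_L,b_0$, and they return to the ruler through
$$\bar a,a_1,a_2,a_3,\qquad \bar b,a_1,\dots,a_6,\qquad b_1,\dots,b_7,$$
respectively. By (2) they end before $w_0^{i+2}$. So three paths serve the odd jobs and three serve the even jobs.

Give each of the twelve paths its own copies of its edges. In the resulting network, directed or undirected, $f^*=12$ and all edges are flow edges. Its balanced potential is therefore that of Lemma 3. Exactly twelve edges leave each proper prefix of a topological order, which bounds the pathwidth. ∎

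## 5 Nucleolus of PC-games with Minimum Cut at Most Three

**Theorem 4.** *On directed or undirected networks with $f^*\le3$, the nucleolus of the EPC-game can be computed exactly in polylogarithmic time with $2^{O(\log^7n)}$ processors. For $f^*\le2$ it can be computed in NC.*

We rewrite (1) as a system shaped like a ladder, and count the linear pieces that carry information through a part of it.

**Two chains.** Find a longest chain of $H(D)$, with $h$ steps. By Lemma 1 its potentials are $0,1/h,\dots,1$. For $v$ outside it, let $\alpha_v$ and $\beta_v$ be the potentials of the nearest chain elements below and above $v$. Then $\alpha_v+1/h\le\varphi(v)\le\beta_v-1/h$.

For $u,v$ outside the chain, write $u\prec v$ if $u<v$ or $\beta_u\le\alpha_v+1/h$. This is a strict partial order, and $\varphi$ grows by at least $1/h$ along it. The added relations do not affect (1), since they imply $\varphi(u)\le\alpha_v$ and $\varphi(v)\ge\beta_u$.

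An antichain of $\prec$ has $\min\beta_v\ge\max\alpha_v+2/h$. So some element of the longest chain is incomparable with all its members. Hence $\prec$ has width at most $f^*-1\le2$. By Dilworth's theorem, we can two-colour its incomparability graph to obtain chains $B$ and $C$. If $f^*=2$, take $C=\emptyset$. From now on, *vertices* are elements of $B\cup C$.

**The ladder.** Let $\varepsilon=1/(20n)$, and compute $\tilde\varphi$ with $|\tilde\varphi-\varphi|<\varepsilon$ by Proposition 1. Pair $b\in B$ with $c\in C$ if $|\tilde\varphi(b)-\tilde\varphi(c)|\le4\varepsilon$. Each vertex has at most one partner. The pairs and the unpaired vertices, sorted by $\tilde\varphi$, form *layers* $1,\dots,T$ from left to right. *Cut* $j$ follows layer $j$.

An assignment $\psi$ is *near* if $|\psi-\tilde\varphi|<\varepsilon$ at every vertex where it is defined. It then increases by more than $2\varepsilon$ from one layer to the next.

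Each cut $j$ has two *registers* $X_j^J,Y_j^J$ for each chain $J$. Let $v$ be the first vertex of $J$ after the cut, or a formal top element if there is none. Set
$$X_j^J=\max\{\psi(u):u\text{ in layer }j,\ u\prec v\},$$
or $X_j^J=X_{j-1}^J$ if this set is empty. Define $Y_j^J$ by the mirror rule, using the minimum over layer $j+1$ and the last vertex of $J$ before the cut. A vertex $v\in J$ in layer $j$ has the equation
$$\psi(v)=\tfrac12\big(\max(\alpha_v,X_{j-1}^J)+\min(\beta_v,Y_j^J)\big).\tag{3}$$
With $X_0=(0,0)$ and $Y_T=(1,1)$, the potential $\varphi$ solves this system.

The *nodes* of the system are its vertices, registers, maxima and minima. A maximum or minimum used by two registers is a single node. Draw an arc from each node to the nodes that its equation reads.

The *slab* $[k,l]$ consists of layers $k+1,\dots,l$. Its inputs are $X_k,Y_l$ and its outputs are $X_l,Y_k$. A *closure with $d$ parameters* is an extra equation $Y_l=AX_l+c(\mathbf t)$, where $A\ge0$ has row sums at most 1 and $c$ is affine in $\mathbf t\in\mathbb R^d$. The inputs of the closed slab are $X_k$ and $\mathbf t$. An ordinary slab is the case $A=0$, $c(\mathbf t)=\mathbf t$.

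A walk along arcs that always takes the first term of (3) reaches an input or a constant within $O(n)$ steps. So some iterate of the update map is a contraction. This gives the *comparison principle*: if the inputs and any further nodes are prescribed, the remaining equations have a unique solution, which is nondecreasing in the values of the prescribed nodes. The solution is continuous and piecewise affine.

**Pieces.** A *policy* selects one argument of every maximum and minimum. Its linear system is nonsingular, by the same contraction argument. The policy *of a solution* selects extremal arguments, preferring constants and then $B$ in ties.

A *piece* of a slab, closed or not, is an affine map from the inputs to all node values that gives a near solution on a nonempty open set. Its *domain* is the set of all inputs for which it does so. Every piece is given by a policy, so its domain is defined by linear inequalities and is convex. At an interior point of the domain, any tie with an extremal argument holds identically, so the policy of the solution gives that piece. Every input with a near solution lies in some domain.

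A piece is *forward* if $X_l$ depends on $X_k$. Equivalently, its policy has a path from $X_l$ to $X_k$. A piece of an ordinary slab is *backward* if $Y_k$ depends on $Y_l$. An empty slab has one piece, which is both. We use two facts about ordinary slabs.

- *Gluing.* Every piece of $[k,l]$ is given by combining the policies of a piece of $[k,\mu]$ and a piece of $[\mu,l]$. Indeed, finitely many such pairs cover its domain, so one pair covers an open set. If the piece is forward, its path shows that both parts are forward.
- *Peeling.* If a piece of $[k,l]$ is not backward, its map $X_k\mapsto Y_k$ is given by a backward piece of some $[k,j]$ and a policy of layer $j+1$. To see this, split off last layers until the remaining piece is backward. If the original piece is forward, so is the remaining one.

The mirror statements hold as well. The next lemma says that signals cannot cross.

**Lemma 4.** *Take two node-disjoint paths, each starting at a vertex or output and ending at a vertex or input. At each of the cuts $j-1$ and $j$, suppose that a register is selected on each path, the two belonging to different chains. Then each path has the same chain at both cuts, and it contains the vertex of that chain in layer $j$, if there is one.*

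*Proof.* Suppose that the layer is a single vertex, say $b\in B$. A path through a $B$-register at either cut contains $b$, which proves the claim.

Suppose that the layer is $\{b,c\}$. Each path contains exactly one of the two vertices. If the path containing $b$ had chain $C$ at cut $j$, both paths would pass through the node $\max(\psi(b),\psi(c))$. At cut $j-1$ they would both pass through the minimum. ∎

**Lemma 5.** *Take a closed slab without parameters and a continuous, nondecreasing, piecewise affine function $\zeta$. For all but finitely many $z$, the solutions with $\zeta(X_l)=z$ have $O(n)$ different policies.*

*Proof.* Let $\delta$ be the difference of two such solutions. Call a node positive if $\delta>0$ there. By comparison, every positive node has a path of positive nodes to $X_k$.

Suppose that no path of nonpositive nodes leads from $X_l$ to $X_k$. Then $\zeta(X_l)$ is a nondecreasing piecewise affine function of the first positive nodes reached from $X_l$. It equals $z$ at two points that are strictly ordered in every coordinate, and hence on a box. Over all possible sets of nodes, this happens for only finitely many $z$. Exclude these values.

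Now let $w\in J$ be a positive vertex in layer $j$. Its positive path and the nonpositive path use different $X$-registers at each of the cuts $k,\dots,j-1$. The register $X_{j-1}^J$ can be reached only from $w$, so it is on the positive path. By Lemma 4, $X_k^J$ is positive and the other register of $X_k$ is not.

Apply the same argument to $-\delta$. It follows that $\delta\ge0$ on the vertices of one chain and $\delta\le0$ on those of the other. So the solutions can be ordered with all values on $B$ nondecreasing and all values on $C$ nonincreasing.

Apart from at most four comparisons involving $X_k$ or $Y_l$, the policy is determined by $O(n)$ comparisons of a vertex with a constant or with its partner. Each of them changes monotonically in this order. ∎

Our counts follow Gusfield's halving argument for parametric shortest paths [8]. We use it through an elementary *interval bound*. If two families have at most $M$ intervals each, and each family covers every point at most $Q$ times, then $O(QM)$ pairs of intervals intersect.

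**Lemma 6.** *Consider the following systems for $i=1,\dots,r$, with fixed constants and a fixed priority in ties.*

*(a) The solutions of $2z_i=\max(\alpha_i,z_{i-1}+\kappa_i)+\min(\beta_i,z_{i+1}+\kappa_i')$, with $z_0,z_{r+1}$ free, have $O(r^2)$ policies.*

*(b) Let $2z_i-z_{i-1}$ be the minimum of at most three affine functions of $\mathbf t\in\mathbb R^d$ and, possibly, for $i<r$, of $z_{i+1}+\kappa_i$. For fixed $d$ and free $z_0,\mathbf t$, the solutions have $2^{O(\log^{d+1}(r+1))}$ policies.*

*Proof.* (a) Each choice is a threshold test on one variable. By comparison, the difference of two solutions cannot be positive between two indices where it is negative. So tests on three distinct variables cannot give both (high, low, high) and (low, high, low). Two tests on the same variable also miss an outcome. Thus no three tests are shattered, and the Sauer–Shelah lemma [14] gives $O(r^2)$ outcomes.

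(b) Let $M_d(r)$ be the maximum count for length at most $r$. For $d=0$ all values are nondecreasing in $z_0$, so $M_0(r)\le r+1$.

Call $i$ a *stop* if a function of $\mathbf t$ is selected there. Fix the last stop $i\le r/2$ (or $i=0$), the first stop $j>r/2$, and the choice at $j$. The indices $1,\dots,i$ and $j+1,\dots,r$ form two systems of the same kind. Each of their policies occurs on a convex set, which projects to an interval of values of $t_d$. For either system, a value lies in at most $M_{d-1}(r)$ intervals. Hence $M_d(r)\le O(r^2)\,M_{d-1}(r)\,M_d(r/2)$, and the bound follows. ∎

**Lemma 7.** *The pieces of an ordinary slab that are both forward and backward induce at most $R=2^{O(\log^4n)}$ different maps from inputs to outputs.*

*Proof.* **Step 1: removing ties.** For each such piece, choose an interior input at which policies with different affine maps give different values. Give each vertex a small width $\omega_v$. Let the $X$-registers read $v^+=\psi(v)+\omega_v$ and the $Y$-registers read $v^-=\psi(v)-\omega_v$. For small $\omega$ the solution stays near, and its policy is also valid at $\omega=0$. That policy therefore gives the piece, and we work with it.

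The left and right *anchors* of $v$ are the vertices, constants or inputs that the policy selects for the two terms of (3). The *gap* of $v$ is
$$g(v)=v^--\max(\alpha_v,X_{j-1}^J)=\min(\beta_v,Y_j^J)-v^+.$$
If $u\prec v$, nearness gives $g(u),g(v)\le v^--u^+$. So gaps never increase from a vertex to its anchor. A *segment* is a maximal sequence of vertices in which consecutive vertices are anchors of each other. Its vertices have equal gaps.

We can choose one $\omega$, for all the pieces, such that distinct segments have distinct gaps. To see this, let $v^-$ point to the value it reads on the left, and $v^+$ to the value it reads on the right. On a cycle of pointers all gaps are equal, so the tie-breaking rule forces the cycle to have length two. The pointers thus form a forest, with at most one prescribed value in each tree.

We may therefore choose all $v^\pm$ to give the segments arbitrary gaps, and this solves the linear system of the policy for some real widths. So the difference of two segment gaps is a nonzero affine function of $\omega$. It suffices to avoid finitely many hyperplanes.

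**Step 2: simple zones.** Call an interval of layers a *simple zone* if its chains can be named $J,J'$ so that, within the zone:

- no vertex of $J$ is anchored at a vertex of $J'$; and
- every vertex of $J'$ but the first is anchored at its predecessor in $J'$, or every one but the last is anchored at its successor.

A single layer is simple. So is an interval that meets only one chain, such as the layers strictly between a vertex and its anchor.

Take two policy paths between vertices, with all gaps on the first at most $\lambda$ and all gaps on the second greater than $\lambda$. Suppose that each runs from one side of an interval of layers to the other. We claim that the interval is simple.

The paths are node-disjoint. At each cut, select on each path a register in its direction of travel. Suppose that both belong to one chain, say $C$. Up to reflection, the first path uses $X_j^C$, stepping from $c$ to its left anchor $u$. The second uses $Y_j^C$, stepping from $c'$ to its right anchor $w$. Here $c'$ and $c$ are consecutive in $C$. By disjointness $u,w\in B$, so $u\prec w$. Then
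$$g(w)\le w^--u^+\le c^--u^+=g(c)\le\lambda,$$
a contradiction.

Lemma 4 now shows that, in the interval, the first path contains all vertices of one chain $J$ and the second runs along the other chain $J'$. Gaps on $J$ are smaller than gaps on $J'$, so the claim follows.

**Step 3: covering the slab.** Call a cut *inner* if both chains have vertices of the slab on both sides of it. The layers not between inner cuts form $O(1)$ simple zones.

Take policy paths $\Pi$ from $X_l$ to $X_k$ and $\Lambda$ from $Y_k$ to $Y_l$. For an inner cut $j$, let $p_j$ and $q_j$ be the vertices from which $\Pi$ and $\Lambda$ first step across it. Then $g(p_j)$ is nondecreasing in $j$ and $g(q_j)$ is nonincreasing.

Let $j$ be the last cut with $g(p_j)<g(q_j)$, if there is one. Apply Step 2 to $\Pi$ from $p_j$ onwards and $\Lambda$ up to $q_j$. Together with the step from $q_j$, this covers the layers up to cut $j$ by $O(1)$ simple zones. The range where $g(p_j)>g(q_j)$ is symmetric.

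In the remaining range, $g(p_j)=g(q_j)=\lambda$ is constant. So one segment $\sigma$ extends beyond both ends of this range. Call a vertex *relevant* if the policy reaches it from an output.

A relevant vertex of the range outside $\sigma$ is reached by a path that enters the range from one side, stays in it, and avoids $\sigma$. This path splits into at most three parts: a part with gaps above $\lambda$, a single step, and a part with gaps below $\lambda$. Apply Step 2 to $\sigma$ and each of the outer parts. The layers from that side up to the vertex then form $O(1)$ simple zones. Do this for the farthest vertex reached from each side.

The slab is now divided into $O(1)$ simple zones and at most one interval $I$ in which every relevant vertex belongs to $\sigma$.

**Step 4: counting.** In each simple zone, record explicitly the anchors of the first and last vertex of each chain. All other anchors in the zone are constants or vertices of the zone.

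On $J$ they have $O(n^2)$ possibilities, by Lemma 6(a). Once these are fixed, the values on $J$ are affine in its two end values. Take those values and the appropriate end value of $J'$ as parameters. Lemma 6(b) with $d=3$, or its mirror image, leaves $2^{O(\log^4n)}$ possibilities on $J'$.

Record also the zone boundaries, what the outputs read, and the ends and length of $\sigma$. Only $O(1)$ vertices of $I$ are anchors of relevant vertices outside $I$. Record them and their indices along $\sigma$. All this takes $O(\log n)$ further bits.

At $\omega=0$, the values on $\sigma$ are equally spaced between its ends. So the record gives a linear system for the outputs. It is nonsingular, since the equation of each vertex puts positive weight on a vertex to its left, a constant or an input. Thus the record determines the map. ∎

**Proposition 2.** *Every ordinary slab has $2^{O(\log^7n)}$ forward pieces.*

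*Proof.* Let $N_d(r)$ be the largest number of forward pieces of a closed slab with $d$ parameters and at most $r$ layers. Split such a slab $[k,l]$ at its middle cut $\mu$, and take a forward piece.

On an open part of its domain, the right half is described by a single piece $F_2$ of the closed slab $[\mu,l]$. This piece expresses $Y_\mu$ in terms of $X_\mu$ and $\mathbf t$, which is a closure for $[k,\mu]$. The left half is a piece $F_1$ for that closure. Both are forward, and together they determine the original piece.

As in gluing, $F_2$ is obtained by imposing the closure on a forward piece of the ordinary slab $[\mu,l]$. If that piece is backward, apply Lemma 7. Otherwise apply peeling and then Lemma 7. It follows that only $O(nR)$ closures of the left half occur. Fix one of them.

Suppose that $d=0$. Let $\zeta(X_\mu)$ be the value of $X_l^B+X_l^C$ in the solution of the closed right half. For each piece of either half, consider the values of $\zeta(X_\mu)$ over the interior of its domain. They form an interval, whose interior we assign to the piece.

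The intervals of $F_1$ and $F_2$ intersect, because $X_l^B+X_l^C$ is not constant on a forward piece. By Lemma 5, each family covers all but finitely many points $O(n)$ times. Since the intervals are open, this holds for every point. The interval bound gives
$$N_0(r)\le O(n^2R)\,N_0(\lceil r/2\rceil).$$

For $d\ge1$, project the interiors of the domains onto $t_d$ instead. Distinct forward pieces whose intervals contain a given value restrict there to distinct forward pieces with $d-1$ parameters. Hence
$$N_d(r)\le O(nR)\,N_{d-1}(r)\,N_d(\lceil r/2\rceil).$$
Since $N_d(1)=O(1)$, we obtain $\log N_d(n)=O(\log^{5+d}n)$. An ordinary slab has $d=2$. ∎

*Proof of Theorem 4.* We list the forward pieces of all slabs in $O(\log n)$ rounds, doubling the length in each round. A piece is stored as a policy. For every pair of forward pieces of the two halves, solve the combined linear system. Keep the result if it is forward and gives a near solution on an open set, and remove duplicate maps.

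The test involves $O(n)$ linear inequalities in four variables, so it is in NC by Fourier–Motzkin elimination. By gluing, the lists are complete, and Proposition 2 bounds their length. List the backward pieces in the same way.

Fix a cut $\mu$. The true inputs of $[0,\mu]$ lie in the domain of some piece. If that piece is forward, it is listed, and $X_0$ is known. Otherwise, by the mirror form of peeling, its map $Y_\mu\mapsto X_\mu$ comes from a listed piece and a policy of one layer. Thus we can list $2^{O(\log^7n)}$ maps that include the map of this piece. Do the same for $X_\mu\mapsto Y_\mu$ on the right of the cut.

Solve every nonsingular pair of these maps. The correct pair is nonsingular, because it comes from a policy of the whole system. So we obtain $2^{O(\log^7n)}$ candidates for $(X_\mu,Y_\mu)$, including the true value.

Join candidates at consecutive cuts when they satisfy the equations of the layer between them. A path through all cuts, with the prescribed $X_0$ and $Y_T$, solves the whole system. By uniqueness it gives $\varphi$, and Theorem 1 gives $\eta$. Such a path can be found within the stated bounds.

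If $f^*=2$, there is only one chain. By Lemma 6(a), every slab then has $O(n^2)$ pieces, and the same algorithm is in NC. ∎

**Corollary 1.** *Unless every problem in P is solvable in polylogarithmic space, four is the least value of $f^*$ for which comparing two nucleolus payoffs of a directed EPC-game is P-complete.*

For undirected networks, under the same assumption, our results place the threshold between 4 and 12. We leave its exact value open.

## References

1. H. Aziz and T. B. Sørensen. Path coalitional games. arXiv:1103.3310, 2011.
2. M. Baïou and F. Barahona. An algorithm to compute the nucleolus of shortest path games. *Algorithmica* 81, 2019.
3. H. Aziz, F. Brandt and P. Harrenstein. Monotone cooperative games and their threshold versions. *AAMAS*, 2010. (Background on PC-games as threshold games.)
4. X. Deng, Q. Fang and X. Sun. Finding nucleolus of flow game. *J. Combinatorial Optimization* 18, 2009.
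5. M. Elberfeld, A. Jakoby and T. Tantau. Logspace versions of the theorems of Bodlaender and Courcelle. *FOCS*, 2010.
6. Q. Fang, B. Li, X. Shan and X. Sun. The least-core and nucleolus of path cooperative games. arXiv:1503.04575, 2015.
7. R. Greenlaw, H. J. Hoover and W. L. Ruzzo. *Limits to Parallel Computation: P-Completeness Theory*. Oxford University Press, 1995.
8. D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley, 1980.
9. D. Helmbold and E. Mayr. Fast scheduling algorithms on parallel computers. *Advances in Computing Research* 4, 1987.
10. W. Kern and D. Paulusma. On the core and $f$-nucleolus of flow games. *Mathematics of Operations Research* 34, 2009.
11. T. Lu, H. Xiao and Q. Fang. Flow games with public arcs: the least core and the nucleolus. arXiv:2606.23288, 2026.
12. Y. Peres, O. Schramm, S. Sheffield and D. B. Wilson. Tug-of-war and the infinity Laplacian. *J. American Mathematical Society* 22, 2009.
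13. J. Potters, H. Reijnierse and A. Biswas. The nucleolus of balanced simple flow networks. *Games and Economic Behavior* 54, 2006.
14. N. Sauer. On the density of families of sets. *J. Combinatorial Theory A* 13, 1972.
15. D. Schmeidler. The nucleolus of a characteristic function game. *SIAM J. Applied Mathematics* 17, 1969.
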